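# Polynomial-time Algorithms for Ellipsoidal Approximation of Submodular Base Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of approximating the base polytope $B$ of a submodular function on $n$ elements by an ellipsoid, given only a value oracle. John's theorem guarantees an ellipsoid within a factor $\sqrt n$ of the symmetric body $B-B$, and one within a factor $n$ of $B$. However, $B$ may have exponentially many vertices and facets, and the known polynomial-time factors are $O(n)$ and $O(n^{3/2})$. We close both gaps up to logarithms, with deterministic algorithms achieving $O(\sqrt n\log^{5/2}n)$ and $O(n\log^5 n)$. Our method solves confidence ellipsoid maximization approximately over an auxiliary polymatroid. Each resulting vector either lies in $B-B$ or exposes a sparse cut along which the function can be decomposed. As consequences, we compute a G-optimal design over the bases of any matroid up to a polylogarithmic factor, and we approximate any symmetric submodular function within $O(\sqrt n\log^2 n)$ by the square root of a graph cut function.

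## 1 Introduction

The *base polytope* of a submodular function is a central object of combinatorial optimization [14]. Examples include the convex hulls of the size-$k$ subsets of a set, the spanning trees of a graph, and the bases of a matroid. A linear function can be maximized over such a polytope greedily, but many tasks require a description of its shape in all directions at once.

The standard description of this kind is an ellipsoid. By John's theorem [8], every convex body in $\mathbb R^n$ is approximated by an ellipsoid within a factor $n$, and every centrally symmetric body within $\sqrt n$. The statistical counterpart is the *G-optimal design* [10], which prescribes how to explore in linear bandits [15].

This paper asks whether John's bounds can be attained in polynomial time for base polytopes. Nearly exact algorithms need an explicit list of vertices or facets [3, 7]. With oracle access, the ellipsoid method gives $O(n^{3/2})$ in general and $O(n)$ for symmetric bodies [6]. Barycentric spanners [1] give designs of value $O(n^2)$, while the optimum is at most $n$.

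The closest earlier result is due to Goemans et al. [5]. They obtained a factor $O(\sqrt n\log n)$ for a polymatroid reflected in all coordinate hyperplanes, whose John ellipsoid is axis-aligned. This does not approximate the base polytope: adding a large modular function only translates the base polytope, but makes the polymatroid nearly a box. Balcan, Harvey, and Iwata [2] showed that every symmetric submodular function is within $\sqrt n$ of the square root of a quadratic form, but their result does not construct the form from value queries. Even on $0$-$1$ vectors, the best published polynomial-time factor we know of is $n-1$, due to Devanur et al. [4].

The obstacle is that improving an ellipsoid requires maximizing a convex quadratic function over the polytope. Kuroki et al. [11] met this problem for size-$k$ subsets in full-bandit identification, and called it *confidence ellipsoid maximization*. They replaced it with a surrogate that admits an approximation algorithm, and absorbed the approximation ratio in the stopping condition. We meet this problem for all base polytopes, and use a different surrogate.

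**Our Contribution.** The results are as follows.

(i) We give a polynomial-time test that either certifies an ellipsoid or returns a sparse cut (Theorems 1 and 2). We also bound what is lost by splitting a submodular function along such cuts (Theorem 3).

(ii) From these we obtain a deterministic polynomial-time algorithm that approximates $B-B$ within $O(\sqrt n\log^{5/2}n)$ (Theorems 4 and 5). The factor does not depend on the range of the function, and the ellipsoid is given by a graph Laplacian.

(iii) We derive the other three bounds in the table (Corollaries 1 and 2). Every exponent of $n$ is optimal.

| Task | Previous | This paper | Lower bound |
|---|---|---|---|
| Ellipsoid for $B-B$ | $O(n)$ [6] | $O(\sqrt n\log^{5/2}n)$ | $\sqrt{n-1}$ |
| Ellipsoid for $B$ | $O(n^{3/2})$ [6] | $O(n\log^5n)$ | $n-1$ |
| Value of a design on $B$ | $O(n^2)$ [1] | $O(n\log^5n)$ | $n$ |
| Symmetric submodular functions | $n-1$ [4] | $O(\sqrt n\log^2n)$ | $\Omega(\sqrt{n/\log n})$ [16] |

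The proofs are collected in Appendix A.

## 2 Preliminaries

**Problem definition.** Let $|V|=n\ge2$ and $L=\lfloor\log_2n\rfloor+1$, so that $L\ge2$ and $n\le2^L-1$. We write $\chi_S$ for the indicator vector of $S$ and $y(S)=\sum_{v\in S}y_v$. We are given a value oracle for a submodular function $g:2^V\to\mathbb Q$ with $g(\emptyset)=0$. Its base polytope and *connectivity function* are
$$B(g)=\{b: b(V)=g(V),\ b(S)\le g(S)\ \ \forall S\subseteq V\},\qquad f(S)=g(S)+g(V\setminus S)-g(V).$$
The function $f$ is nonnegative and submodular. It is also *symmetric*, meaning $f(S)=f(V\setminus S)$.

The *width* in direction $x$ is $\omega(x)=\max_{b,b'\in B(g)}\langle b-b',x\rangle$. We seek a positive semidefinite quadratic form $q$ with
$$\sqrt{q(x)}\le\omega(x)\le\alpha\sqrt{q(x)}\qquad\text{for all }x\in\mathbb R^V. \tag{1}$$
Equivalently, the ellipsoid $E$ with support function $\sqrt q$ satisfies $E\subseteq B(g)-B(g)\subseteq\alpha E$.

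**Technical tools.** We use the following standard facts [6, 14]. First,
$$B(g)-B(g)=B(f),\qquad \omega(x)=\int_{-\infty}^{\infty}f(\{v:x_v>t\})\,dt. \tag{2}$$
Second, a submodular function can be minimized in strongly polynomial time, also when some elements are forced in or out. Third, in polynomial time one can find a point in a nonempty intersection of two base polytopes, and write a point of a base polytope as a convex combination of vertices.

A *polymatroid* on $U$ is a monotone submodular function $h$ with $h(\emptyset)=0$. Let $P(h)=\{a\ge0:a(A)\le h(A)\ \ \forall A\subseteq U\}$. The vector of marginal values along any ordering of $U$ lies in $P(h)$. For $z\ge0$,
$$\hat h(z):=\int_0^\infty h(\{v:z_v\ge t\})\,dt=\max_{a\in P(h)}\langle a,z\rangle .$$

A *sign list* on $k$ indices is a list of at most $2k$ vectors $\sigma\in\{\pm1\}^k$ over which $\sigma_i\sigma_j$ has average zero whenever $i\ne j$. The rows of a Sylvester–Hadamard matrix, restricted to $k$ columns, form one.

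**Computational hardness.** Given a positive definite design matrix $\Lambda$ and a polytope $P$, sequential design methods [17] add a solution of
$$\text{CEM:}\qquad\max\ y^\top\Lambda^{-1}y\quad\text{s.t.}\quad y\in P .$$
This problem is NP-hard already for size-$k$ subsets. For that case, Kuroki et al. [11] reduce it to densest $k$-subgraph, with a ratio that depends on the condition number of $\Lambda$. A general base polytope can be arbitrarily thin in directions that are not coordinate axes, so we cannot afford this dependence. We arrange to solve CEM only for diagonal $\Lambda$, and treat the thin directions by decomposition.

## 3 Confidence Ellipsoid Maximization

**Diagonal ellipsoids.** Algorithm 1 is a version of the method of Goemans et al. [5], with the uniform averaging of Wynn [17]. It solves CEM over $P(h)$ greedily and stops when the approximate value $Z$ is small.

> **Algorithm 1: Diagonal design**
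>
> **Input:** a polymatroid $h$ on $U$, with $m=|U|$.
> 1. Let $\mathcal A$ be the list of the $m$ vectors $h(\{v\})\chi_{\{v\}}$, $v\in U$.
> 2. Let $w_v$ be the average of $a_v^2$ over $a\in\mathcal A$.
> 3. Order $U$ greedily. After a prefix $A$, choose $v\notin A$ maximizing $(h(A\cup\{v\})-h(A))/w_v$, and set $a_v=h(A\cup\{v\})-h(A)$.
> 4. Let $Z=\sum_va_v^2/w_v$. If $Z\le4m$, return $(\mathcal A,w)$. Otherwise append $a$ to $\mathcal A$ and go to Step 2.

Write $\|z\|_w^2=\sum_vw_vz_v^2$.

**Theorem 1.** *Suppose that $m\le n$ and that, for some $\tau>0$, we have $h(U)\le\tau n$ and $h(\{v\})\ge\tau$ for all $v$. Then Algorithm 1 stops with at most $m^2$ vectors, all in $P(h)$, and*
$$\hat h(z)\le8\sqrt{Lm}\,\|z\|_w\qquad\text{for all }z\ge0.$$
*If $z$ takes at most two values, the factor $\sqrt L$ can be omitted.*

**Blocks.** We maintain an ordered partition of $V$, whose parts we call *blocks*. Let $C$ be a block and $C^-$ the union of the blocks before it. For $X\subseteq C$, define
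$$g_C(X)=g(C^-\cup X)-g(C^-),\qquad f_C(X)=g_C(X)+g_C(C\setminus X)-g_C(C).$$
If $|C|\ge2$, let $\lambda(C)$ be the minimum of $f_C$ over nonempty proper subsets of $C$.

To *split $C$ at $S$* is to replace $C$ by $S$ followed by $R=C\setminus S$. The functions of the other blocks do not change. By submodularity (Lemma 1),
$$f_C(T)\ge f_S(T\cap S)+f_R(T\cap R)\qquad\text{for all }T\subseteq C, \tag{3}$$
with equality if $f_C(S)=0$. For $\tau>0$, we call $S$ *$\tau$-admissible* in $C$ if $1\le|S|\le|C|/2$ and
$$f_C(S)-f_C(S\setminus A)\le\tau|A|\qquad\text{for all }A\subseteq S.$$

**The surrogate.** For a block $C$ and a scale $\tau>0$, define
$$h_{C,\tau}(A)=\min_{A\subseteq X\subseteq C}\bigl(f_C(X)+\tau|X|\bigr).$$
This function is monotone, and taking unions and intersections of minimizers shows that it is submodular. It can be evaluated by submodular minimization, and
$$\tau|A|\le h_{C,\tau}(A)\le\tau|C|,\qquad h_{C,2\tau}\le2h_{C,\tau}. \tag{4}$$

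To avoid dependence on the range of $g$, we merge elements that are very strongly connected at the current scale. Call $u,v\in C$ *twins* if every $X\subseteq C$ containing exactly one of them has $f_C(X)\ge2^{6L}\tau$. This is an equivalence relation. Let $U$ contain one representative of each class, and let $\pi:C\to U$ map each element to its representative. A minimizer $X$ in the definition of $h_{C,\tau}$ has $f_C(X)\le\tau n<2^{6L}\tau$, so it is a union of classes. Hence
$$h_{C,\tau}(A)\le h_{C,\tau}(\pi(A))\qquad\text{for all }A\subseteq C. \tag{5}$$

Algorithm 2 turns a design for the surrogate into signed vectors and checks whether they lie in $B(f_C)$. Finding sparse cuts from signed vectors goes back to Svitkina and Fleischer [16]. Step 4 is a cut improvement in the manner of Lang and Rao [12].

> **Algorithm 2: Test$(C,\tau)$**
>
> **Input:** a block $C$ with $|C|\ge2$, and $\tau>0$.
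> 1. Compute $U$. Run Algorithm 1 on $h_{C,\tau}$ restricted to $U$, obtaining $(\mathcal A,w)$.
> 2. For each $a\in\mathcal A$ and each $\sigma$ in a sign list on $U$, let $z_v=\sigma_va_v$ on $U$ and $z_v=0$ elsewhere. Put $y=\frac13\bigl(z-\frac{z(C)}{|C|}\chi_C\bigr)$ in a list $\mathcal Y$.
> 3. Look for a nonempty $X\subsetneq C$ with $f_C(X)<\tau$, or with $f_C(X)<y(X)$ for some $y\in\mathcal Y$. If there is none, **pass**.
> 4. If $|X|>|C|/2$, replace $X$ by $C\setminus X$. **Fail**, and return a minimizer $S$ of $f_C(S)-\tau|S|$ over $S\subseteq X$.

With a passed test we associate the Laplacian form
$$q_C(x)=\frac19\min_{c\in\mathbb R}\sum_{v\in U}w_v(x_v-c)^2=\frac1{9w(U)}\sum_{\{u,v\}\subseteq U}w_uw_v(x_u-x_v)^2. \tag{6}$$

**Theorem 2.** *Algorithm 2 has the following properties.*

*(a) If it fails, then $S$ is $\tau$-admissible in $C$ and $\lambda(C)<n\tau$.*

*(b) If it passes, then $\lambda(C)\ge\tau$. Every $y\in\mathcal Y$ satisfies $|y(X)|\le\min\{f_C(X),\tau|C|\}$ for all $X\subseteq C$. The average of $\langle y,x\rangle^2$ over $\mathcal Y$ is at least $q_C(x)$.*

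## 4 Main Algorithm

**Decomposition.** As in expander decomposition of graphs [9], we split along sparse cuts until every block passes. A block that passes may still contain sparse cuts. This is harmless, because we only use the vectors that were tested.

For a general submodular function there are no deleted edges to count when we split. The next theorem bounds the total loss by the surrogate of the original block.

**Theorem 3.** *Let $\mathcal Q$ be obtained from a block $C$ by a sequence of splits, each at a set that is $\tau$-admissible in the block being split. Then, for every $T\subseteq C$,*
$$f_C(T)-\sum_{D\in\mathcal Q}f_D(T\cap D)\le2L\min\{h_{C,\tau}(T),\,h_{C,\tau}(C\setminus T)\}.$$

**Proposed algorithm.** Algorithm 3 increases the scale geometrically. By (4) and Theorem 3, the ellipsoids certified at one scale account for the loss at the next.

> **Algorithm 3: Ellipsoidal approximation**
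>
> 1. Start with the single block $V$. While some block $C$ has a nonempty proper subset $S$ with $f_C(S)=0$, split $C$ at $S$. Set $\tau_0=0$.
> 2. For $j=1,2,\dots$, as long as some block is not a singleton:
>    - Let $\lambda$ be the least $\lambda(C)$ over non-singleton blocks, and set $\tau_j=\max\{2\tau_{j-1},\lambda/n\}$.
>    - While Test$(C,\tau_j)$ fails for some non-singleton block $C$, split $C$ at the returned set.
>    - Let $\mathcal P_j$ be the resulting partition. For each of its non-singleton blocks $C$, record the data $h_{j,C},U_{j,C},\mathcal Y_{j,C},q_{j,C}$ of the passed test.
> 3. Return $q=\frac1{4L}\sum_{j,C}q_{j,C}$, summed over the recorded pairs.

**Theorem 4.** *Algorithm 3 has at most $2nL$ rounds. It uses $\mathrm{poly}(n)$ oracle calls and arithmetic operations, on numbers of polynomial size.*

The following is our main result.

**Theorem 5.** *The output $q$ is the Laplacian form of a graph on $V$ with nonnegative weights, and it satisfies (1) with*
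$$\alpha=1800\,L^{5/2}\sqrt n .$$
*For $x\in\{0,1\}^V$, the inequalities hold with $1800\,L^2\sqrt n$ in place of $\alpha$. Moreover, in polynomial time one can list the distribution of a random vector $Y\in B(f)$ with $\mathbb E\langle Y,x\rangle^2\ge q(x)$ for all $x$.*

The exponent $1/2$ is optimal. If $g$ is the cut function of a path, then $\omega(x)=2\sum_i|x_i-x_{i+1}|$. This is an $\ell_1$ norm in dimension $n-1$, for which (1) requires $\alpha\ge\sqrt{n-1}$.

## 5 Applications

**Designs and rounding.** For a distribution $p$ on the vertices of $B(g)$, let $\Lambda_p=\mathbb E_{b\sim p}[bb^\top]$. Its value as a design is $\rho(p)=\max_{b\in B(g)}b^\top\Lambda_p^+b$, where $\Lambda_p^+$ is the pseudoinverse. The value is taken to be infinite if the range of $\Lambda_p$ does not contain $B(g)$.

**Corollary 1.** *In deterministic polynomial time one can compute*

*(a) a distribution $p$ on polynomially many vertices of $B(g)$ with $\rho(p)\le1+4\alpha^2=O(n\log^5n)$;*

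*(b) a point $\mu$ and a centered ellipsoid $E$ with $\mu+E\subseteq B(g)\subseteq\mu+4\alpha^2E$.*

For the simplex, which is the base polytope of $g(S)=\min\{|S|,1\}$, the best possible value in (a) is $n$ and the best factor in (b) is $n-1$.

If $g$ is a matroid rank function, the vertices are the indicator vectors of the bases. The quantity $\rho(p)$ then governs the sample complexity of static allocation with full-bandit feedback [11, 15]. Part (a) supplies such an allocation for every matroid, without enumerating its bases.

**Symmetric submodular functions.** If $\varphi$ is symmetric and submodular with $\varphi(\emptyset)=0$, then $g=\varphi/2$ has connectivity function $\varphi$. Since $\omega(\chi_S)=f(S)$ and $q(\chi_S)$ is the weight of a cut, Theorem 5 immediately gives the following.

**Corollary 2.** *Given a value oracle for such a function $\varphi$, one can compute in deterministic polynomial time a weighted graph $G$ on $V$ with*
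$$\sqrt{\mathrm{cut}_G(S)}\le\varphi(S)\le O(\sqrt n\log^2n)\sqrt{\mathrm{cut}_G(S)}\qquad\text{for all }S\subseteq V.$$

This is optimal up to logarithms for any form of output. For every $\gamma=o(\sqrt{n/\log n})$, Svitkina and Fleischer [16, Section 3.1] construct symmetric submodular functions that differ by a factor more than $\gamma$ on one set, but cannot be distinguished with polynomially many queries.

## 6 Conclusion

We showed that both forms of John's theorem can be realized in deterministic polynomial time for submodular base polytopes, up to polylogarithmic factors. The method needs confidence ellipsoid maximization only approximately, and only over a surrogate polymatroid. We have not determined the best power of $\log n$. We also do not know whether the same bounds can be achieved for the intersection of two base polytopes.

## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

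[2] M.-F. Balcan, N. J. A. Harvey, and S. Iwata. Learning symmetric non-monotone submodular functions. *DISCML*, 2012.

[3] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019.

[4] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.

[5] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.

[6] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] E. Hazan, Z. Karnin, and R. Meka. Volumetric spanners: an efficient exploration basis for learning. *COLT*, 2014.

[8] F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

[9] R. Kannan, S. Vempala, and A. Vetta. On clusterings: good, bad and spectral. *J. ACM*, 2004.

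[10] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[11] Y. Kuroki, L. Xu, A. Miyauchi, J. Honda, and M. Sugiyama. Polynomial-time algorithms for multiple-arm identification with full-bandit feedback. arXiv:1902.10582, 2019.

[12] K. Lang and S. Rao. A flow-based method for improving the expansion or conductance of graph cuts. *IPCO*, 2004.

[13] L. Lovász. Submodular functions and convexity. *Mathematical Programming: The State of the Art*, 1983.

[14] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[15] M. Soare, A. Lazaric, and R. Munos. Best-arm identification in linear bandits. *NIPS*, 2014.

[16] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.

[17] H. P. Wynn. The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.*, 1970.

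## A Proofs

### A.1 Proof of Theorem 1

The initial vectors lie in $P(h)$ by monotonicity. The appended vectors lie in $P(h)$ because they are marginal vectors.

*Termination.* When the list has length $t$, let $W_v=tw_v$ and $\Phi=\sum_v\ln\bigl(W_v/h(\{v\})^2\bigr)$. Initially $t=m$ and $\Phi=0$. At all times $\Phi\le m\ln t$.

An appended vector satisfies $a_v^2\le h(\{v\})^2\le W_v$. Since $\ln(1+u)\ge u/2$ on $[0,1]$, appending it raises $\Phi$ by at least $Z/(2t)>2m/t$. If the list reaches length $N$, we therefore have $2m\ln(N/m)\le m\ln N$, that is, $N\le m^2$.

*Sets.* Consider the last iteration, and fix a nonempty $A\subseteq U$. Let $\theta=\sqrt{Z/w(A)}>0$. Let $F$ be the longest prefix of the greedy order all of whose elements satisfy $a_v>\theta w_v$. Then
$$h(F)=\sum_{v\in F}a_v\le\sum_{v\in F}\frac{a_v^2}{\theta w_v}\le\frac Z\theta .$$
By the greedy rule, $h(F\cup\{v\})-h(F)\le\theta w_v$ for every $v\notin F$. Monotonicity and submodularity give
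$$h(A)\le h(F)+\theta w(A)\le2\sqrt{Zw(A)}\le4\sqrt{m\,w(A)}. \tag{7}$$

*Vectors.* Let $z\ge0$ be nonzero. Put $s=\|z\|_w$ and $\psi(t)=w(\{v:z_v\ge t\})$. By (7),
$$\hat h(z)\le4\sqrt m\int_0^\infty\sqrt{\psi(t)}\,dt .$$
Every $a\in\mathcal A$ has $\sum_va_v^2\le h(U)^2$, so $\psi\le(\tau n)^2$. Hence the integral up to $t_0=s/(\tau n)$ is at most $s$. Also $w_v\ge h(\{v\})^2/m^2\ge(\tau/n)^2$, so $\psi$ vanishes beyond $t_1=sn/\tau$. Since $\int_0^\infty t\psi(t)\,dt=s^2/2$, the Cauchy–Schwarz inequality gives
$$\int_{t_0}^{t_1}\sqrt{\psi(t)}\,dt\le\sqrt{\frac{s^2}2\ln\frac{t_1}{t_0}}=s\sqrt{\ln n}.$$
The claimed bound follows from $1+\sqrt{\ln n}\le2\sqrt L$.

If $z$ takes only the values $r_1$ and $r_2$, the whole integral is at most $r_1\sqrt{\psi(r_1)}+r_2\sqrt{\psi(r_2)}\le2s$. ∎

### A.2 Proof of Theorem 2

Write $h=h_{C,\tau}$. By (4), Theorem 1 applies to its restriction to $U$. For the vectors in Step 2 and any $X\subseteq C$, we have $|z(X)|\le a(X\cap U)\le h(X)$. In particular $|z(C)|\le\tau|C|$. Therefore $y(C)=0$ and
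$$3|y(X)|\le h(X)+\tau|X|\le\min\{f_C(X)+2\tau|X|,\ 2\tau|C|\}. \tag{8}$$

(a) Complementing $X$ preserves $f_C(X)$ and $|y(X)|$. So the set $X$ used in Step 4 satisfies $f_C(X)<\tau$ or $f_C(X)<|y(X)|$. In both cases $f_C(X)<\tau|X|$, in the second case by (8).

It follows that $\lambda(C)<n\tau$. It also follows that the minimum in Step 4 is negative, so $S\ne\emptyset$. We have $|S|\le|X|\le|C|/2$, and comparing $S$ with $S\setminus A$ gives the inequality required for admissibility.

(b) Passing means that $\lambda(C)\ge\tau$ and that $y(X)\le f_C(X)$ for all $X\subseteq C$. Applying this to $C\setminus X$ gives $|y(X)|\le f_C(X)$. By (8), $|y(X)|\le\tau|C|$.

Let $\bar x=x(C)/|C|$. Then $\langle y,x\rangle=\frac13\sum_{v\in U}\sigma_va_v(x_v-\bar x)$. Averaging its square over $\sigma$ and $a$ gives $\frac19\sum_{v\in U}w_v(x_v-\bar x)^2\ge q_C(x)$. ∎

### A.3 Proof of Theorem 3

We first analyze one split. Suppose that a block $D$ is split at $S$, and let $R=D\setminus S$. Define the *loss* on $T\subseteq D$ by
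$$e(T)=g_D(T)-g_S(T\cap S)-g_R(T\cap R).$$
Since $g_S(S)+g_R(R)=g_D(D)$, the difference between the two sides of (3) for this split is $e(T)+e(D\setminus T)$.

**Lemma 1.** *We have $0\le e(T)\le f_D(S)$. If $S$ is $\tau$-admissible in $D$ and $T\subseteq X\subseteq D$, then*
$$e(T)\le e(X)+f_S(X\cap S)+\tau|X\cap S| .$$

*Proof.* For disjoint $A,A',K\subseteq D$, put
$$I(A;A'\mid K)=g_D(A\cup K)+g_D(A'\cup K)-g_D(A\cup A'\cup K)-g_D(K),$$
omitting $K$ when it is empty. This quantity is nonnegative and symmetric in $A$ and $A'$. It obeys the chain rule
$$I(A;K\cup A')=I(A;K)+I(A;A'\mid K).$$
In particular, $I(A;A')$ is monotone in each argument.

Expanding the definitions gives $e(T)=I(T\cap R;\,S\setminus T\mid T\cap S)$. Thus
$$0\le e(T)\le I(T\cap R;S)\le I(R;S)=f_D(S).$$
Now let $K=X\cap S$. By monotonicity and the chain rule,
$$e(T)\le I(X\cap R;S)=I(X\cap R;K)+e(X)\le I(R;K)+e(X).$$
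Two more applications of the chain rule give
$$f_D(S)=I(R;K)+I(R;S\setminus K\mid K),\qquad f_D(S\setminus K)=I(S\setminus K;K)+I(S\setminus K;R\mid K).$$
Here $I(S\setminus K;K)=f_S(K)$. Subtracting and using admissibility, we get
$$I(R;K)=f_D(S)-f_D(S\setminus K)+f_S(K)\le\tau|K|+f_S(K).\qquad∎$$

*Proof of Theorem 3.* For $A\subseteq C$, let
$$g_{\mathcal Q}(A)=\sum_{D\in\mathcal Q}g_D(A\cap D),\qquad\Delta(A)=g_C(A)-g_{\mathcal Q}(A).$$
The function $g_{\mathcal Q}$ is submodular, and $g_{\mathcal Q}(C)=g_C(C)$. The quantity $\Delta(A)$ is the sum of the losses $e(A\cap D)$ over all blocks $D$ that were split, so $\Delta\ge0$. The left side of the theorem equals $\Delta(T)+\Delta(C\setminus T)$. In particular, $\Delta(A)\le f_C(A)$ for every $A$.

Fix $X$ with $T\subseteq X\subseteq C$, and let $H=f_C(X)+\tau|X|$. The sets $S$ at which we split are pairwise nested or disjoint. Two nested ones differ in size by a factor of at least two. Group them by $\lfloor\log_2|S|\rfloor\in\{0,\dots,L-2\}$, so that the sets within a group are disjoint.

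Repeated use of (3), discarding nonnegative terms, shows that the sum of $f_S(X\cap S)$ over one group is at most $f_C(X)$. The sum of $|X\cap S|$ over one group is at most $|X|$. Summing Lemma 1 over all splits therefore gives
$$\Delta(A)\le\Delta(X)+(L-1)H\qquad\text{for all }A\subseteq X. \tag{9}$$
Since $\Delta(X)\le f_C(X)\le H$, we obtain $\Delta(T)\le LH$.

For the complement of $T$, submodularity gives
$$g_C(C\setminus T)\le g_C(C\setminus X)+g_C(X\setminus T),\qquad g_{\mathcal Q}(C\setminus T)\ge g_C(C)+g_{\mathcal Q}(X\setminus T)-g_{\mathcal Q}(X).$$
Subtracting and applying (9) to $X\setminus T$, we get
$$\Delta(C\setminus T)\le f_C(X)-\Delta(X)+\Delta(X\setminus T)\le LH .$$

Minimizing over $X$ bounds the left side of the theorem by $2L\,h_{C,\tau}(T)$. That side is unchanged when $T$ is replaced by $C\setminus T$, which gives the other bound. ∎

### A.4 Proof of Theorem 4

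After Step 1, and after every round, all non-singleton blocks have $\lambda(C)>0$. Hence $\tau_j>0$ for all $j\ge1$.

Suppose that $L+1$ consecutive rounds make no split. Then $\lambda$ is constant during these rounds, and the last one has scale at least $2^L\lambda/n>\lambda$. By Theorem 2(b) some test in that round fails, a contradiction. There are at most $n-1$ splits, and the final round makes one. So the number of rounds is at most $(n-1)(L+1)\le2nL$.

Each round runs polynomially many tests. By Theorem 1, each test needs polynomially many submodular minimizations. Every scale has the form $2^i\lambda/n$, where $i\le2nL$ and $\lambda$ is a signed sum of four oracle values. The entries of the vectors $a$ are differences of values of $h_{C,\tau}$, and $w$, $y$, $q$ are computed from them by the displayed formulas. Thus all numbers have size polynomial in $n$ and the size of the oracle values. ∎

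### A.5 Proof of Theorem 5

The form $q$ is a Laplacian form by (6). Step 1 preserves equality in (3). If it leaves only singletons, then $f=0$ and we take $Y=0$. Otherwise let $J$ be the number of rounds, and set $\mathcal P_j=\mathcal P_J$ for $j>J$. Sums over $(j,C)$ range over the recorded pairs.

We use three lemmas. The first gives the left inequality of (1).

**Lemma 2.** *One can list in polynomial time the distribution of a random vector $Y\in B(f)$ with $\mathbb E\langle Y,x\rangle^2\ge q(x)$ for all $x$.*

*Proof.* Draw independently a uniform residue $s$ modulo $L$, a uniform member $\xi$ of a sign list on the recorded pairs, and a uniform $\theta\in[0,1)$. Let $y_{j,C}$ be the entry of $\mathcal Y_{j,C}$ in position $1+\lfloor\theta|\mathcal Y_{j,C}|\rfloor$. Put
$$Y_j=\sum_C\xi_{j,C}\,y_{j,C},\qquad Y=\frac12\sum_{j\equiv s\ (\mathrm{mod}\ L)}Y_j .$$
There are polynomially many outcomes, with explicit rational probabilities. The signs cancel all cross terms, so Theorem 2(b) gives
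$$\mathbb E\langle Y,x\rangle^2=\frac1{4L}\sum_{j,C}\mathbb E\langle y_{j,C},x\rangle^2\ge q(x).$$

It remains to show that $Y\in B(f)$. Clearly $Y(V)=0$. Fix $T\subseteq V$. By Theorem 2(b) and (3),
$$|Y_j(T)|\le\min\{f(T),\,n\tau_j\}.$$
If $T$ separates two elements of a block $C\in\mathcal P_j$, then $f(T)\ge\lambda(C)\ge\tau_j$. Hence $Y_j(T)=0$ whenever $\tau_j>f(T)$.

Let $j^*$ be the largest round congruent to $s$ with $\tau_{j^*}\le f(T)$. If there is none, then $Y(T)=0$. Otherwise $\tau_{j^*-iL}\le2^{-iL}f(T)$, and so
$$2Y(T)\le f(T)+nf(T)\sum_{i\ge1}2^{-iL}=f(T)\Bigl(1+\frac n{2^L-1}\Bigr)\le2f(T).\qquad∎$$

**Lemma 3.** *The sum of $|U_{j,C}|$ over the recorded pairs with $|U_{j,C}|\ge2$ is at most $12Ln$.*

*Proof.* Let $u\ne v$ lie in the same block $C'$ of $\mathcal P_{j+6L}$, and let $C\supseteq C'$ be their block in $\mathcal P_j$. If $X\subseteq C$ separates them, then (3) and Theorem 2(b) give
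$$f_C(X)\ge f_{C'}(X\cap C')\ge\tau_{j+6L}\ge2^{6L}\tau_j .$$
So $u$ and $v$ are twins in round $j$. Hence $|U_{j,C}|$ is at most the number of blocks of $\mathcal P_{j+6L}$ inside $C$, and
$$\sum_{j,C}\bigl(|U_{j,C}|-1\bigr)\le\sum_{j=1}^J\bigl(|\mathcal P_{j+6L}|-|\mathcal P_j|\bigr)\le6Ln .$$
Finally, $k\le2(k-1)$ for $k\ge2$. ∎

**Lemma 4.** *Let $x\in\mathbb R^V$ and $T_t=\{v:x_v>t\}$. For every recorded pair,*
$$\int_{-\infty}^\infty\min\{h_{j,C}(C\cap T_t),\,h_{j,C}(C\setminus T_t)\}\,dt\le2^{1-6L}|C|\,\omega(x)+48\sqrt{L\,|U_{j,C}|\,q_{j,C}(x)} .$$
*If $x\in\{0,1\}^V$, the factor $L$ under the root can be omitted.*

*Proof.* Write $h=h_{j,C}$, $U=U_{j,C}$ and $\tau=\tau_j$. Let $c$ attain the minimum in (6), and put $z_u=|x_u-c|$ for $u\in U$. Then $\|z\|_w=3\sqrt{q_{j,C}(x)}$.

Let $\eta=\max_{v\in C}|x_v-x_{\pi(v)}|$. A level set that separates two twins has $f(T_t)\ge f_C(C\cap T_t)\ge2^{6L}\tau$. So (2) gives
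$$2^{6L}\tau\eta\le\omega(x). \tag{10}$$

For $r>0$, let $A_r=\{v\in C:|x_v-c|\ge r\}$. Both $C\cap T_{c+r}$ and $C\setminus T_{c-r}$ are contained in $A_r$. The integral in the lemma is therefore at most $2\int_0^\infty h(A_r)\,dr$.

For $r\le\eta$, we use $h(A_r)\le\tau|C|$. For $r>\eta$, we use (5) together with $\pi(A_r)\subseteq\{u\in U:z_u\ge r-\eta\}$. The integral is thus at most $2\tau\eta|C|+2\hat h(z)$. Now apply (10) and Theorem 1. If $x\in\{0,1\}^V$, then $z$ takes at most two values. ∎

*Proof of Theorem 5.* Lemma 2 and (2) give $q(x)\le\omega(x)^2$, as well as the last assertion of the theorem.

For the other inequality, let $f_j(T)=\sum_{C\in\mathcal P_j}f_C(T\cap C)$. By Theorem 2(a), a round with scale $\lambda/n$ makes no split. This has two consequences: $f_1=f$, and $\tau_{j+1}=2\tau_j$ whenever round $j+1$ makes a split. Also $f_J=0$. Applying Theorem 3 and (4) to each block in each round, we obtain
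$$f(T)=\sum_{j<J}\bigl(f_j(T)-f_{j+1}(T)\bigr)\le4L\sum_{j,C}\min\{h_{j,C}(C\cap T),\,h_{j,C}(C\setminus T)\}.$$
Substitute $T=T_t$ and integrate, using the Lovász extension formula [13] in (2). Lemma 4 and $J\le2nL$ give
$$\omega(x)\le16L^2n^2\,2^{-6L}\,\omega(x)+192L^{3/2}\sum_{j,C}\sqrt{|U_{j,C}|\,q_{j,C}(x)} .$$
Since $L\le2^{L-1}$ and $n\le2^L$, the coefficient of $\omega(x)$ on the right is at most $2^{2-2L}\le1/4$. Pairs with $|U_{j,C}|=1$ have $q_{j,C}=0$. By the Cauchy–Schwarz inequality and Lemma 3,
$$\omega(x)\le256L^{3/2}\sqrt{12Ln}\,\sqrt{4L\,q(x)}\le1800\,L^{5/2}\sqrt{n\,q(x)} .$$
For $x\in\{0,1\}^V$, the second part of Lemma 4 saves a factor $\sqrt L$. ∎

### A.6 Proof of Corollary 1

For each value $y$ of $Y$, find a point $b_y\in B(g)\cap(B(g)+y)$. Such a point exists by (2). Write $b_y$ and $b_y-y$ as convex combinations of vertices of $B(g)$.

Define a random vertex $\beta$ as follows. Draw $Y$, choose $b_Y$ or $b_Y-Y$ by a fair coin, and draw a vertex from the corresponding combination. Let $p$, $\mu$ and $\Sigma$ be the distribution, mean and covariance of $\beta$. By the law of total variance and Theorem 5,
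$$x^\top\Sigma x\ge\frac14\,\mathbb E\langle Y,x\rangle^2\ge\frac{\omega(x)^2}{4\alpha^2}.$$
Since $\mu\in B(g)$, every $b\in B(g)$ satisfies
$$|\langle b-\mu,x\rangle|\le\omega(x)\le2\alpha\sqrt{x^\top\Sigma x}\qquad\text{for all }x. \tag{11}$$

(a) We have $\Lambda_p=\Sigma+\mu\mu^\top$. By (11) and the Cauchy–Schwarz inequality, $\langle b,x\rangle^2\le(1+4\alpha^2)\,x^\top\Lambda_px$ for all $x$. Hence $b$ lies in the range of $\Lambda_p$, and $b^\top\Lambda_p^+b\le1+4\alpha^2$.

(b) Let $E=\{u\in\operatorname{range}\Sigma:u^\top\Sigma^+u\le1/(4\alpha^2)\}$. Inequality (11) says that $B(g)\subseteq\mu+4\alpha^2E$.

For the other inclusion, let $u\in E$ and $\zeta=1+u^\top\Sigma^+(\beta-\mu)$. Taking $x=\Sigma^+u$ in (11) shows that $\zeta\ge0$. Moreover, $\mathbb E\zeta=1$ and $\mathbb E[\zeta\beta]=\mu+u$. So $\mu+u$ is a convex combination of vertices of $B(g)$. ∎
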